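# How Much Can Opposite Lookahead Help? Sharp Instance-Wise Limits in Convex Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opposite lookahead (Ole) starts each client at an extrapolation, with coefficient $\beta$, away from its previous local model. The resulting method, OledFL, is reported to be more consistent and up to $8\times$ faster than DFedAvg. We determine how large such gains can be when both methods use the same minibatches and topologies. We assume local SGD on smooth convex losses, symmetric and possibly time-varying gossip, and a $\beta\le1$ for which mixing is stable. Ole reduces the cumulative disagreement between neighbors by a factor of at most $(1+\beta)^2$, and this constant is sharp. For the consistency term used in the analysis of OledFL, we find the exact largest gain on every vertex-transitive network. When the minibatch losses share a minimizer, the two methods' error-halving times differ by a factor of at most $4\kappa$, where $\kappa=(1+\beta)/(1-\beta)$ for positive semidefinite gossip. The speedup can approach $\kappa$ and is at most quadratic. Finally, the comparison extends the classical quadratic consensus bound for time-varying networks to the negative weights of Ole. This gives a non-convex guarantee for every stable $\beta$.

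## I. Introduction

In Decentralized Federated Learning (DFL), clients alternate between local training and averaging with their neighbors, as in DFedAvg [2]. Local training pulls the models apart. To counter this, Li et al. [1] proposed OledFL, in which each client steps away from its last local model before training again. They credit this step with better consistency and faster convergence, and relate it to Chebyshev acceleration.

However, the possible size of these gains is unknown. The convergence theorem of [1] requires a fixed topology with spectral gap $1-\psi$ and $\beta\le\sqrt{10}(1-\psi)/40$. Its main experiments use changing topologies and $\beta$ up to $0.99$. Moreover, comparing two upper bounds does not compare two algorithms, since one of them might be far better on a particular problem.

In this work, we compare the two runs directly. The main tool is an inequality that bounds the squared distance between their final states by an indefinite quadratic form in their disagreements. A squared distance is nonnegative, so neither disagreement can be much smaller than the other. The inequality needs no bound on heterogeneity, noise or connectivity.

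Our contributions are as follows. They concern local SGD with step sizes at most $2/L$, symmetric gossip and stable $\beta\le1$. Losses are convex and $L$-smooth unless stated otherwise.

- **Consistency.** Ole reduces cumulative neighbor disagreement by a factor of at most $(1+\beta)^2$ on every sample path (Theorem 1). For the consistency term of [1], we give an explicit ceiling that is exact on vertex-transitive networks (Theorem 2). In the range of $\beta$ analyzed in [1], the reduction is below 15%.
- **Speed.** With a shared minimizer, the largest speedup in halving time lies between $\kappa$ and $4\kappa$, and no stable $\beta$ gives more than a quadratic gain (Theorem 3). For least squares with i.i.d. sampling, step size at most $1/L$, and fixed or i.i.d. topologies, the speedup is bounded independently of $\beta$ (Theorem 4).
- **Time-varying networks.** Suppose that $m$ clients are jointly connected over every $R$ rounds, with gossip weights bounded below. Then the worst-case consensus time of Ole is $\Theta(\kappa m^2R)$ (Theorem 5). A non-convex convergence bound follows (Corollary 1).

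## II. Related Work

Three lines of work are closest to ours. Table I compares their scope.

**Table I. Scope of the closest guarantees.**

| Work | Changing topology | Range of $\beta$ | Compares runs on each instance |
|---|---|---|---|
| Nedić et al. [10] | yes | nonnegative weights only | no |
| Koloskova et al. [11] | yes | nonnegative weights only | no |
| OledFL [1] | no | $O(1-\psi)$ | no |
| This paper | yes | every stable $\beta\le1$ | yes, for convex losses |

**Relaxed initialization.** The centralized form of Ole is FedInit [3], [4]. Its analyses, like that of [1], give upper bounds over a class of problems. Sun and Tao [5] compute the one-round effect on endpoint agreement for two quadratics. We know of no earlier limit that holds on every convex instance.

**Acceleration by over-relaxation.** Negative weights can speed up averaging on a fixed graph [7], and accelerated gossip has recently been studied on slowly varying graphs [14]. Our ring example uses Young's calculation for successive over-relaxation [6]. Products of relaxed linear projections are described by the identity of Xu and Zikatanov [8]. Our linear estimate, Theorem 3(b), is of Schwarz–Pick type and is related to known equivalences between operator contractions [9]. These linear tools do not cover nonlinear local training.

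**Theoretical guarantees of DFL.** Nedić et al. [10] proved the $O(m^2R)$ consensus bound by a cut argument that needs nonnegative weights. Koloskova et al. [11] turn such bounds into optimization rates, and [12], [13] refine the analysis of decentralized SGD. Our coupling uses the nonexpansiveness of gradient steps, as in Hardt et al. [15], but changes the algorithm instead of the data. Its algebra resembles the comparison of two resolvents of a monotone operator [16]. Pairing a quadratic certificate with an interpolating instance, as in Theorem 2, is an idea from performance estimation [17].

## III. Methodology

### A. Notations

A state $X\in\mathbb R^{m\times d}$ has one row $x_i$ per client. We use $\langle X,Y\rangle=\frac1m\sum_i\langle x_i,y_i\rangle$ and the associated norm. There are $T$ rounds of $K$ local steps. The gossip matrix of round $t$ is $W_t=[w^t_{ij}]$, and

$$M_t=I-W_t,\qquad 0<\beta\le1,\qquad \omega=1+\beta .$$

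### B. Problem Setup

The clients minimize $f=\frac1m\sum_if_i$. In round $t$, each client takes $K$ gradient steps on its minibatch losses. We denote the resulting map on states by $\Phi_t$. This is the SGD version of OledFL; the SAM version is not covered.

### C. The Coupled Runs

Let $X^t$ hold the starting points of round $t$, and let $Z^t$ hold the endpoints. OledFL starts the next round at $W_tZ^t+\beta(W_tZ^t-Z^t)$, so

$$Z_\beta^t=\Phi_t(X_\beta^t),\qquad X_\beta^{t+1}=(I-\omega M_t)Z_\beta^t. \tag{1}$$

The subscript $0$ denotes DFedAvg, for which $\omega$ is replaced by $1$. Both runs use the same initial state, minibatches, step sizes and gossip matrices.

## IV. Theoretical Analysis

We first define the quantities being compared and state the assumptions. The theorems follow, with proofs in the Appendix.

### A. Measures of Inconsistency

Define

$$\mathcal D_\beta=\sum_{t<T}\langle Z^t_\beta,M_tZ^t_\beta\rangle=\sum_{t<T}\frac1{2m}\sum_{i,j}w_{ij}^t\|z_i^t-z_j^t\|^2,\qquad \mathcal C_\beta=\sum_{t<T}\|M_tZ_\beta^t\|^2 .$$

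The *neighbor disagreement* $\mathcal D_\beta$ measures the distances between communicating clients. The *consistency term* $\mathcal C_\beta$ measures the distance from each client to its neighborhood average. In the notation of [1], $\mathbb E\,\mathcal C_\beta=\sum_{t=1}^T\Delta^t$. The two measures coincide under exact averaging.

### B. Definitions and Assumptions

**Assumption 1 (Gossip).** Each $W_t$ is symmetric and nonnegative, with unit row sums. Also $M_t\preceq\Lambda I$ for a fixed $\Lambda\in(0,2)$. The graphs need not be connected.

**Definition 1 (Stable coefficient).** The coefficient $\beta$ is *stable* if $\omega\Lambda<2$. In that case we set

$$\kappa=\frac{\omega(2-\Lambda)}{2-\omega\Lambda}>1 .$$

Stability keeps the eigenvalues of $I-\omega M_t$ above $-1$. If every $W_t\succeq0$, we may take $\Lambda=1$. Then every $\beta<1$ is stable and $\kappa=(1+\beta)/(1-\beta)$.

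**Assumption 2 (Convex local training).** Every minibatch loss is convex and $L$-smooth. The step sizes are prescribed and lie in $(0,2/L]$.

**Assumption 3 (Shared minimizer).** Some point almost surely minimizes every minibatch loss. The randomness of different rounds is independent; deterministic sequences are allowed.

**Definition 2 (Halving time).** Under Assumption 3, let $\mathcal S$ be the set of states whose rows all equal one shared minimizer. Let $N_\beta$ be the least $n\ge1$ such that

$$\mathbb E\,\mathrm{dist}(X_\beta^{s+n},\mathcal S)^2\le\tfrac14\,\mathrm{dist}(X^s,\mathcal S)^2$$

for every starting round $s$ and every state $X^s$. If there is no such $n$, set $N_\beta=\infty$. When all losses are zero, we call $N_\beta$ the *consensus time*.

The consistency results do not use Assumption 3.

### C. Consistency Analysis

**Theorem 1.** *Under Assumptions 1 and 2, the following hold on every sample path and for every $T$.*

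*(a) If $\omega(\Lambda-1)\le1$, and in particular if $\beta$ is stable, then*
$$\mathcal D_\beta\ge\frac{\mathcal D_0}{(1+\beta)^2}.$$

*(b) If $\beta$ is stable, then*
$$\mathcal D_\beta\le\frac{\kappa^2\,\mathcal D_0}{(1+\beta)^2},\qquad \|X_\beta^T-X_0^T\|^2\le\frac{(\kappa-1)^2}{4\kappa}(2-\Lambda)\,\mathcal D_0 .$$

*For every stable $\beta$, neither constant in the bounds on $\mathcal D_\beta$ can be improved.*

**Remark 1.** If every $W_t\succeq-\frac12I$, part (a) covers all $\beta\le1$, including the value $0.99$ used in [1]. The gain is then at most $4$. Part (b) limits how far Ole can move the output, and hence any Lipschitz test loss, in terms of the DFedAvg run alone.

The ceiling for $\mathcal C_\beta$ depends on the spectrum. Let $0<\gamma\le\Lambda$, and put $n_1=2/\gamma-1$ and $n_2=2/\Lambda-1$. Stability means $\beta<n_2$. Let $\tau$ be the solution in $(\beta/n_2,\,2+\beta)$ of

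$$\sqrt{(n_1\tau-\beta)(n_2\tau-\beta)}=2+\beta-\tau . \tag{2}$$

It exists and is unique, because the left side increases from zero and the right side decreases to zero. Define

$$\Gamma=1+\beta+\frac{\beta\tau}2\Big(\frac1\gamma+\frac1\Lambda\Big).$$

We call $W$ *vertex-transitive* if it is invariant under a transitive group of permutations of the clients. Rings, tori and complete graphs with uniform weights are examples.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\beta$ be stable.*

*(a) If the nonzero eigenvalues of every $M_t$ lie in $[\gamma,\Lambda]$, then $\mathcal C_0\le\Gamma\,\mathcal C_\beta$ on every sample path. With $\xi=\beta\sqrt{n_1/n_2}$,*
$$1+\xi^2/4\le\Gamma\le(1+\beta+\xi/2)^2 .$$

*(b) Let $W$ be fixed and vertex-transitive, and let $\gamma,\Lambda$ be the extreme nonzero eigenvalues of $I-W$. For every odd $K$ and step size $2/L$, the supremum of $\lim_{T\to\infty}\mathcal C_0/\mathcal C_\beta$ over strongly convex $L$-smooth quadratics equals $\Gamma$.*

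*(c) On the same networks, if $\gamma<\Lambda$, then for every $K$ and step size $1/L$ this supremum is at least $(1+\beta/2)^2+\beta^2\Lambda/(4\gamma)$.*

**Remark 2.** In the setting of [1], we may take $\gamma=1-\psi$ and $\Lambda=1+\psi$. Squaring (2) then gives a linear equation, and

$$\Gamma=\frac{(1+\beta)^2}{1-\beta\psi^2/(1-\psi^2)} .$$

Theorem 1 of [1] requires $\beta<0.08(1-\psi)$, so $\ln\Gamma\le0.16(1-\psi)+0.05\psi\le0.16$. In that range, Ole lowers the cumulative consistency term by less than 15% on every problem satisfying Assumption 2.

**Remark 3.** On a uniformly weighted ring with fixed stable $\beta$, the gain in $\mathcal C$ can be of order $\beta^2m^2$. The gain in $\mathcal D$ remains at most $(1+\beta)^2$. A large drop in the consistency term therefore need not mean that neighbors have come much closer.

### D. Speedup Analysis

**Theorem 3.** *Let Assumptions 1–3 hold, and let $\beta$ be stable.*

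*(a) The halving times satisfy*
$$N_0\le4\kappa N_\beta,\qquad N_\beta\le4\kappa N_0,\qquad N_0\le13N_\beta^2 .$$

*(b) Suppose the losses are quadratic. Fix $X^\star\in\mathcal S$ and let $p_\beta=\|X^0-X^\star\|^2-\|X_\beta^T-X^\star\|^2$. Then $p_0/\kappa\le p_\beta\le\kappa p_0$ on every sample path.*

*(c) For every $\Lambda$ and stable $\beta$, there are instances with zero losses and topologies of period two along which $N_0/N_\beta\to\kappa$ and $p_\beta/p_0\to\kappa$. For $\Lambda=1$ and a stable $\beta$ depending on $m$, these instances have $N_0=\Theta(m^2)$ and $N_\beta=O(m)$.*

Thus a square-root gain, as in Chebyshev acceleration, is possible and is the most that Ole can give in this setting. For least squares, it disappears when the topology is fixed or freshly sampled.

**Theorem 4.** *Let Assumptions 1–3 hold with quadratic losses and a constant step size $\eta\le1/L$. Suppose the $W_t$ are i.i.d., and the minibatches are i.i.d. across local steps and independent of the $W_t$. Put $c=\min\{1/2,\,2-\Lambda\}$. Then for every $\beta\le1$, stable or not,*
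$$N_0\le\lceil6N_\beta/c\rceil .$$
*In particular, $N_0\le12N_\beta$ if $W_t\succeq-\frac12I$.*

### E. Optimization on Time-Varying Networks

**Theorem 5.** *Let Assumption 1 hold with deterministic $W_t$, and let $\beta$ be stable. Suppose all diagonal entries and all positive entries of $W_t$ are at least $w>0$. Suppose the union of the graphs of any $R$ consecutive rounds is connected. Then, for $m\ge2$, the consensus time satisfies*
$$N_\beta\le12\kappa m^2R/w .$$
*Conversely, for even $m\ge26$, $R\ge4$ and $w=\min\{\Lambda/2,1-\Lambda/2\}$, some such sequence has $N_\beta\ge\kappa m^2R/640$.*

**Remark 4.** The matrices $I-\omega M_t$ may have negative diagonal entries, so the largest client value can increase. The dependence on $m$ and $R$ is nevertheless the same as in [10]. In the worst case, Ole slows consensus by a factor of order $\kappa$.

**Corollary 1.** *Take the network and $\beta$ of Theorem 5, and let $J=KN_\beta\le12\kappa Km^2R/w$. Let the $f_i$ be $L$-smooth and possibly non-convex, with $\frac1m\sum_i\|\nabla f_i\|^2\le G^2+B^2\|\nabla f\|^2$ and $B\ge1$. Given the past, let the stochastic gradients be unbiased and independent across clients, with variance at most $\sigma_l^2$. If all clients start at $x^0$ and $\eta\le1/(8JLB)$, then the client average $\bar x_n$ at local step $n$ satisfies*

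$$\frac1{KT}\sum_{n<KT}\mathbb E\|\nabla f(\bar x_n)\|^2\le\frac{3(f(x^0)-\inf f)}{\eta KT}+\frac{3\eta L\sigma_l^2}{2m}+\eta^2L^2\big(32J^2G^2+6J\sigma_l^2\big).$$

**Remark 5.** For large $T$, the choice $\eta\asymp\sqrt{m/(KT)}$ gives the leading rate $O(1/\sqrt{mKT})$. Unlike the convergence theorem of [1], this covers changing topologies and every stable $\beta\le1$.

## V. Examples

The examples below are calculations; we report no training experiments.

### A. Sharpness of Theorem 1

Fix $W$, and let $g$ be an eigenvector of $I-W$ with eigenvalue $\Lambda$. Take $d=1$ and start at zero. In round $t$, give client $i$ the loss $\varsigma^tg_ix$, where $\varsigma\in\{1,-1\}$. Then $Z_\beta^t=z_tg$, with

$$z_t=(1-\omega\Lambda)z_{t-1}-\eta K\varsigma^t,\qquad |z_t|\to\frac{\eta K}{1-\varsigma(1-\omega\Lambda)} .$$

For $\varsigma=1$, this gives $\mathcal D_\beta/\mathcal D_0\to1/\omega^2$. For $\varsigma=-1$, it gives $\mathcal D_\beta/\mathcal D_0\to\kappa^2/\omega^2$. Constant drift is thus a best case for Ole, and alternating drift is a worst case.

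### B. Impact of the Topology

**Table II. Largest possible consistency gains under Assumption 2.**

| Network | $\beta$ | Gain in $\mathcal D$ | Gain in $\mathcal C$ |
|---|---|---|---|
| Exact averaging | 0.8 | 3.24 | 3.24 |
| Exact averaging | 0.99 | $\approx3.96$ | $\approx3.96$ |
| Ring, $m=100$, weights $1/3$ | 0.4 | 1.96 | $\approx124$ |

### C. Impact of Convexity

Without convexity of the local losses, the gain is unbounded for every $\beta\in(0,1]$. Take two clients with exact averaging, $f_1=-f_2=Lx^2/2$, $K=1$ and $h=\eta L\in(0,1]$. Write their starting points as $v\pm s$, with $(s,v)=(0,1)$ initially. One round maps

$$(s,v)\mapsto\big(-\beta(s-hv),\ v-hs\big).$$

DFedAvg stays at $(0,1)$, so $\mathcal D_0=h^2T$. For Ole, the characteristic polynomial is $\chi(z)=z^2-(1-\beta)z-\beta(1-h^2)$. Since $\chi(\pm1)>0\ge\chi(0)$, both roots lie in $(-1,1)$. Hence $\mathcal D_\beta$ stays bounded as $T\to\infty$.

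## VI. Conclusion

For local SGD on smooth convex losses with stable symmetric mixing, we found the sharp limits on the consistency gain of opposite lookahead. With a shared minimizer, we determined its largest speedup up to a factor of four. The comparison also gives a tight consensus bound and a non-convex guarantee on changing networks. These limits do not contradict the neural network experiments of [1]. They show that larger gains must come from effects outside our assumptions, such as non-convexity or SAM. Whether Theorem 4 extends to all convex losses remains open.

## Appendix

Part A proves the consistency results, Part B the speedup results, and Part C the results on time-varying networks.

### A. Proofs for the Consistency Analysis

#### 1) Important Lemmas

A gradient step of size at most $2/L$ on a convex $L$-smooth function is nonexpansive [15]. Write $\delta X^t=X_\beta^t-X_0^t$ and $\delta Z^t=Z_\beta^t-Z_0^t$. Then $\|\delta Z^t\|\le\|\delta X^t\|$ and $\delta X^0=0$, so

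$$\|\delta X^T\|^2\le\sum_{t<T}\big(\|\delta X^{t+1}\|^2-\|\delta Z^t\|^2\big). \tag{3}$$

**Lemma 1 (Comparison).** *Let $u=(\omega M_t^{1/2}Z_\beta^t)_{t<T}$ and $v=(M_t^{1/2}Z_0^t)_{t<T}$, so that $\|u\|^2=\omega^2\mathcal D_\beta$ and $\|v\|^2=\mathcal D_0$. Put $r=(2/\omega-\Lambda)/(2-\Lambda)<1$. Under Assumptions 1 and 2,*

$$\|\delta X^T\|^2\le(2-\Lambda)\langle u-v,\ v-ru\rangle. \tag{4}$$

*If $\beta$ is stable, then $r=1/\kappa$ and*

$$\|\delta X^T\|^2\le\frac{(\kappa-1)^2}{4\kappa}\min\big\{(2-\Lambda)\mathcal D_0,\ \omega(2-\omega\Lambda)\mathcal D_\beta\big\}. \tag{5}$$

*Proof.* By (1), $\delta X^{t+1}=\delta Z^t-M_t^{1/2}(u_t-v_t)$. Also $M_t^{1/2}\delta Z^t=u_t/\omega-v_t$. Therefore

$$\begin{aligned}\|\delta X^{t+1}\|^2-\|\delta Z^t\|^2&\le-2\langle u_t-v_t,\,u_t/\omega-v_t\rangle+\Lambda\|u_t-v_t\|^2\\&=(2-\Lambda)\langle u_t-v_t,\,v_t-ru_t\rangle .\end{aligned}$$

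Summing and using (3) gives (4).

Now let $r>0$, $U=\|u\|$ and $V=\|v\|$. By Cauchy–Schwarz, the inner product in (4) is at most $(U-V)(V-rU)$. Maximizing over $U$, or over $V$, bounds this by $\frac{(1-r)^2}{4r}\min\{V^2,rU^2\}$. This is (5). ∎

For $\ell>0$, define

$$Q_\ell(y,y')=\frac2\ell\langle y-y',\,\omega y-y'\rangle-\|\omega y-y'\|^2 .$$

Suppose $y$ and $y'$ are the components of $M_tZ_\beta^t$ and $M_tZ_0^t$ in the $\ell$-eigenspace of $M_t$. The corresponding components of $\delta Z^t$ and $\delta X^{t+1}$ are

$$\frac{y-y'}\ell\qquad\text{and}\qquad\frac{y-y'}\ell-(\omega y-y'). \tag{6}$$

So mixing lowers the squared norm of this component by exactly $Q_\ell(y,y')$.

Put $\ell_1=\gamma$, $\ell_2=\Lambda$, and

$$A_j=\sqrt{n_j\tau-\beta},\qquad s_j=1+\frac\beta2\Big(1+\frac{A_{3-j}}{A_j}\Big)\qquad(j=1,2).$$

By (2), $A_1A_2=2+\beta-\tau$. Hence $(A_1-A_2)^2=(n_1+n_2+2)\tau-4\omega$, and

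$$\Gamma=\omega^2+\frac\beta4(A_1-A_2)^2. \tag{7}$$

**Lemma 2 (Certificate).** *For $j=1,2$ and all $y,y'$,*

$$\frac\tau\beta Q_{\ell_j}(y,y')+\Gamma\|y\|^2-\|y'\|^2=\frac{A_j^2}\beta\|y'-s_jy\|^2 .$$

*Proof.* Both sides are linear combinations of $\|y\|^2$, $\langle y,y'\rangle$ and $\|y'\|^2$. It therefore suffices to take scalars $y=1$ and $y'=s$, for which

$$Q_{\ell_j}(1,s)=(s-\omega)\big(n_j(s-1)+\beta\big). \tag{8}$$

Both sides are quadratics in $s$ with leading coefficient $A_j^2/\beta$. At $s=\omega$, both equal $\frac\beta4(A_1-A_2)^2$ by (7). At $s=1$, the left side is

$$\Gamma-1-\beta\tau=\beta A_1A_2+\tfrac\beta4(A_1-A_2)^2=\tfrac\beta4(A_1+A_2)^2,$$

and so is the right side. ∎

**Lemma 3 (Realization).** *Let $W$ be as in Theorem 2(b), with $\gamma<\Lambda$ and $\beta$ stable. Let $y_j,y_j'$ be real numbers. Assume one of the following:*

*(i) $\sum_jQ_{\ell_j}(y_j,y_j')<0$, $K$ is odd, and $\eta=2/L$;*

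*(ii) $\sum_j(y_j-y_j')(\omega y_j-y_j')/\ell_j<0$ and $\eta=1/L$.*

*Then there are strongly convex $L$-smooth quadratics on $\mathbb R^m$ for which $\mathcal C_\beta/T\to\sum_jy_j^2$ and $\mathcal C_0/T\to\sum_jy_j'^2$ from every initial state.*

*Proof.* Let $M=I-W$. Its spectral projectors have constant diagonal, by vertex-transitivity. Rescale the projector for $\ell_j$ to a matrix $E_j$ with unit rows. Since $E_1E_2=0$, the $i$th rows of $E_1$ and $E_2$ are orthonormal. Set

$$Z=\sum_j\frac{y_j}{\ell_j}E_j,\quad Z'=\sum_j\frac{y'_j}{\ell_j}E_j,\quad X=(I-\omega M)Z,\quad X'=(I-M)Z' .$$

Let $a_i=x_i-x_i'$ and $b_i=z_i-z_i'$. We choose a symmetric matrix $D_i$ with operator norm below one and $D_ia_i=b_i$.

- In case (i), (6) gives $\|b_i\|<\|a_i\|$. Take $\|b_i\|/\|a_i\|$ times a reflection that sends the direction of $a_i$ to that of $b_i$. If $b_i=0$, take $D_i=0$.
- In case (ii), (6) gives $\langle b_i,a_i-b_i\rangle>0$. Take $D_i=b_ib_i^\top/\langle a_i,b_i\rangle\succeq0$.

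In both cases, $H_i=(I-D_i^{1/K})/\eta$ satisfies $0\prec H_i\preceq LI$. Let $c_i$ be the fixed point of the map $x\mapsto z_i+D_i(x-x_i)$. This map is exactly $K$ gradient steps on $f_i(x)=\frac12(x-c_i)^\top H_i(x-c_i)$.

Local training now sends $X$ to $Z$ and $X'$ to $Z'$. So $X$ is a fixed point of OledFL, and $X'$ is a fixed point of DFedAvg. Both round maps are strict contractions, so the runs converge to these points. Finally, $\|MZ\|^2=\sum_jy_j^2$ and $\|MZ'\|^2=\sum_jy_j'^2$. ∎

#### 2) Proof of Theorem 1

The right side of (4) is nonnegative. Completing the square gives

$$\Big\|v-\frac{1+r}2u\Big\|\le\frac{1-r}2\|u\| .$$

The condition $\omega(\Lambda-1)\le1$ is equivalent to $r\ge-1$. Under it, the triangle inequality gives $r\|u\|\le\|v\|\le\|u\|$. This proves both bounds on $\mathcal D_\beta$. The distance bound follows from (5), and Section V-A proves sharpness. ∎

#### 3) Proof of Theorem 2

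**(a)** The form $Q_\ell$ is affine in $1/\ell$. Lemma 2 therefore gives

$$\|y'\|^2-\Gamma\|y\|^2\le\frac\tau\beta Q_\ell(y,y')\qquad\text{for all }\ell\in[\gamma,\Lambda].$$

Sum this over all rounds and all nonzero eigenvalues. Mixing leaves the kernel components unchanged, so by (3) and (6) the $Q_\ell$ sum to at most zero. Hence $\mathcal C_0\le\Gamma\mathcal C_\beta$.

Since $\tau>\beta/n_2$, we have $\Gamma\ge1+\beta\tau n_1/4\ge1+\xi^2/4$. Also $\sqrt{n_1n_2}\,(\tau-\beta/n_2)\le A_1A_2\le3$. Together with (7), this gives

$$\Gamma\le\omega^2+\frac{\beta n_1\tau}4\le\omega^2+\frac{\xi^2+3\xi}4\le(\omega+\xi/2)^2 .$$

**(b)** Suppose $\gamma<\Lambda$. Then $A_1>A_2$, so $1<s_1<\omega<s_2$. By (8), $Q_\gamma(1,s_1)<0<Q_\Lambda(1,s_2)$. For small $\varepsilon>0$, choose $y_1^2+y_2^2=1$ with $\sum_jy_j^2Q_{\ell_j}(1,s_j)=-\varepsilon$, and put $y_j'=s_jy_j$. Lemma 2 gives $\sum_jy_j'^2=\Gamma-\tau\varepsilon/\beta$, and Lemma 3(i) realizes this ratio.

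If $\gamma=\Lambda$, then $\Gamma=\omega^2$ by (7). Take $f_i(x)=\frac\varepsilon2(x-g_i)^2$, where $g$ is a $\Lambda$-eigenvector of $I-W$, and let $b=(1-\eta\varepsilon)^K$. The endpoints converge to $(1-b)g/(1-b+b\omega\Lambda)$. The ratio tends to $\omega^2$ as $\varepsilon\to0$.

**(c)** Apply Lemma 3(ii) with $y=(1,0)$ and $y'=(1+\beta/2,\,s)$. Its condition is $s^2<\beta^2\Lambda/(4\gamma)$. Let $s^2$ increase to this value. ∎

### B. Proofs for the Speedup Analysis

#### 1) Important Lemma

Place an even number $m$ of clients on a ring. Let $\Pi_0$ be the orthogonal projector onto the span of the vectors $e_{2j}-e_{2j+1}$. Let $\Pi_1$ be the projector onto the span of the vectors $e_{2j+1}-e_{2j+2}$. The two matchings $W^{(k)}=I-\Lambda\Pi_k$ satisfy Assumption 1.

**Lemma 4 (Ring).** *Let $|a|<1$ and $P=(I-(1-a)\Pi_1)(I-(1-a)\Pi_0)$. Then $P$ is unitarily equivalent to a direct sum of $2\times2$ blocks $P_\theta$, indexed by $\theta=2\pi k/m$ with $0\le k<m/2$. The eigenvalues $\rho$ of $P_\theta$ are the roots of*

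$$(1-\rho)(\rho-a^2)=(1-a)^2\rho\sin^2\theta. \tag{9}$$

*The block $P_0$ is Hermitian. It has eigenvalue $1$ on the consensus vector and $a^2$ on its complement. The same statements hold with the two factors reversed.*

*Proof.* The mutually orthogonal spaces $\{x\in\mathbb C^m:x_{j+2}=e^{2\mathrm i\theta}x_j\}$ are invariant under both projectors. In the coordinates $(x_0,x_1)$, the projectors have ranges spanned by $(1,-1)$ and $(1,-e^{2\mathrm i\theta})$. Thus $\operatorname{tr}(\Pi_1\Pi_0)=\cos^2\theta$ on this space. It follows that $\det P_\theta=a^2$ and $\operatorname{tr}P_\theta=1+a^2-(1-a)^2\sin^2\theta$, which gives (9). At $\theta=0$, the two projectors coincide. ∎

#### 2) Proof of Theorem 3

**(a)** Start both runs in the same round, from a state at distance $d_0>0$ from $\mathcal S$. Let $X^\star$ be the nearest point of $\mathcal S$. After $n$ rounds, put $q_\beta^2=\mathbb E\,\mathrm{dist}(X_\beta,\mathcal S)^2/d_0^2$, and define $q_0$ likewise.

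Local steps do not increase the distance to $X^\star$. Each mixing step lowers its square by at least $\omega(2-\omega\Lambda)\langle Z,M_tZ\rangle$. Hence

$$\omega(2-\omega\Lambda)\,\mathbb E\mathcal D_\beta\le d_0^2(1-q_\beta^2),\qquad(2-\Lambda)\,\mathbb E\mathcal D_0\le d_0^2(1-q_0^2). \tag{10}$$

By (5), (10) and the triangle inequality in $L^2$,

$$|q_\beta-q_0|\le\frac{\kappa-1}{2\sqrt\kappa}\sqrt{1-q^2}\qquad\text{for both }q=q_0\text{ and }q=q_\beta .$$

Let $n$ be the halving time of one method, assumed finite. Let $q$ belong to the other method, and put $p=1-q^2$. Then

$$1-p\le q\le\frac12+\frac{\kappa-1}{2\sqrt\kappa}\sqrt p .$$

If $p<1/(2\kappa)$, this would give $\frac12<\frac1{2\kappa}+\frac{\kappa-1}{2\kappa}=\frac12$. So $p\ge1/(2\kappa)$ from every state and starting round. By independence across rounds, $\lceil2\kappa\ln4\rceil\le4\kappa$ blocks of $n$ rounds halve the distance. This proves the first two bounds.

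For the third bound, take $n=N_\beta$ and write $\delta X^{t+1}=(I-\omega M_t)\delta Z^t-\beta M_tZ_0^t$. The matrix $I-\omega M_t$ is nonexpansive, and $\beta^2\Lambda\le2-\Lambda$. So after $n$ rounds,

$$\|\delta X\|^2\le\beta^2\Big(\sum_t\|M_tZ_0^t\|\Big)^2\le n\beta^2\Lambda\mathcal D_0\le n(2-\Lambda)\mathcal D_0 .$$

With $p=1-q_0^2$, (10) now gives $1-p\le\frac12+\sqrt{np}$. This forces $p\ge1/(8n)$. Therefore $N_0\le n\lceil8n\ln4\rceil\le13n^2$.

**(b)** Translate $X^\star$ to zero. Each elementary step multiplies the two runs by commuting symmetric contractions. Let $a,a'$ be corresponding eigenvalues, and put $k=\sqrt\kappa+1/\sqrt\kappa$. We claim that

$$0\le2(1-aa')\le k\sqrt{(1-a^2)(1-a'^2)}. \tag{11}$$

This is immediate if $a=a'$, which covers local steps and the kernel of $M_t$. Otherwise $a=1-\omega\ell$ and $a'=1-\ell$ with $\ell\in(0,\Lambda]$. Write

$$2(1-aa')=(1-a)(1+a')+(1+a)(1-a').$$

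The two terms have product $(1-a^2)(1-a'^2)$ and ratio $\omega(2-\ell)/(2-\omega\ell)\in[1,\kappa]$. This proves (11).

Sum over eigenspaces and steps, using (11) and Cauchy–Schwarz:

$$p_\beta+p_0+\|\delta X^T\|^2=2\|X^0\|^2-2\langle X_\beta^T,X_0^T\rangle\le k\sqrt{p_\beta p_0}.$$

The resulting inequality $p_\beta+p_0\le k\sqrt{p_\beta p_0}$ is equivalent to the claim.

**(c)** Take zero losses and alternate $W^{(0)}$ with $W^{(1)}$. Lemma 4 applies with $a=1-\omega\Lambda$.

First fix $a$. As $\sin\theta\to0$, equation (9) gives the larger eigenvalue

$$\rho_\theta=1-(1+o(1))\frac{1-a}{1+a}\sin^2\theta .$$

Since $P_0$ is Hermitian with distinct eigenvalues, the eigenbasis of $P_\theta$ tends to an orthonormal one. Thus $\|P_\theta^n\|=(1+o(1))\rho_\theta^n$, uniformly in $n$.

When $\sin\theta\ne0$, the two factors have no common fixed vector, so $\|P_\theta\|<1$. By compactness, this bound is uniform when $\sin\theta$ is bounded away from zero. The blocks with the smallest positive $\sin\theta$ therefore determine the consensus time:

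$$N_\beta\sim\frac{m^2\ln2}{2\pi^2}\cdot\frac{1+a}{1-a}\qquad(m\to\infty).$$

The same formula holds for $N_0$ with $a=1-\Lambda$. Dividing gives $N_0/N_\beta\to\kappa$.

Next take $X^\star=0$, start at $x_j=\cos(2\pi j/m)$, and run $2\lfloor\varepsilon m^2/(4\pi^2)\rfloor$ rounds. This state is asymptotically a combination of the slowest eigenvectors. Hence

$$\frac{p_\beta}{\|X^0\|^2}\to1-\exp\Big(-2\varepsilon\,\frac{1-a}{1+a}\Big).$$

Letting $\varepsilon\to0$ gives $p_\beta/p_0\to\kappa$.

Finally, let $\Lambda=1$, $m\ge6$ and

$$\beta=\frac{1-\sin(2\pi/m)}{1+\sin(2\pi/m)},$$

so that $a=-\beta$. For $\theta\ne0$, the trace of $P_\theta$ lies in $[-2\beta,2\beta]$, so both eigenvalues have modulus $\beta$. The singular values lie in $[\beta^2,1]$ and have product $\beta^2$. Comparing Frobenius norms shows that the off-diagonal entry of the Schur form has modulus at most $1-\beta^2$. Therefore

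$$\|P_\theta^n\|\le\beta^n+n\beta^{n-1}(1-\beta^2).$$

The non-consensus part of $P_0^n$ has norm $\beta^{2n}$. So $N_\beta=O(1/(1-\beta))=O(m)$, while $N_0=\Theta(m^2)$. ∎

#### 3) Proof of Theorem 4

Translate a shared minimizer to zero. All steps are symmetric linear maps that fix the subspace $\mathcal S$, so we work on $\mathcal S^\perp$. Let $H$ be the block-diagonal minibatch Hessian, and set

$$D=(I-\eta\,\mathbb EH)^K,\qquad\bar M=\mathbb EM_t,\qquad F_\beta=D^{1/2}(I-\omega\bar M)D^{1/2}.$$

Then $0\preceq D\preceq I$ and $0\preceq I-F_\beta\preceq\omega(I-F_0)$. Let $g=\min\{1,\lambda_{\min}(I-F_0)\}$. We may assume $N_\beta<\infty$.

*OledFL.* We claim that $\omega gN_\beta\ge1/2$. This is clear if $\omega g\ge1$. Otherwise $F_\beta$ has an eigenvalue at least $1-\omega g>0$. The mean state evolves by $(I-\omega\bar M)D$, which has the same eigenvalues. Starting at the corresponding eigenvector and applying Jensen's inequality gives $(1-\omega g)^{N_\beta}\le1/2$. Bernoulli's inequality proves the claim, so $1/g\le4N_\beta$.

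*DFedAvg.* Start a round at $X$, and let $X_k$ be the local iterates. Local step $k$ lowers the expected squared norm by at least

$$\mathbb E\langle X_k,\eta HX_k\rangle\ge\langle\mathbb EX_k,\,\eta(\mathbb EH)\,\mathbb EX_k\rangle\ge\tfrac12\big(\|\mathbb EX_k\|^2-\|\mathbb EX_{k+1}\|^2\big).$$

By Jensen's inequality, mixing lowers it by at least $(2-\Lambda)\langle DX,\bar MDX\rangle$. With $Y=D^{1/2}X$, the total decrease in one round is at least

$$\begin{aligned}c\big[\langle X,(I-D^2)X\rangle+\langle DX,\bar MDX\rangle\big]&=c\big[\langle X,(I-D)X\rangle+\langle Y,(I-F_0)Y\rangle\big]\\&\ge cg\|X\|^2 .\end{aligned}$$

Hence $N_0\le\lceil\ln4/(cg)\rceil\le\lceil6N_\beta/c\rceil$. ∎

### C. Proofs for Time-Varying Networks

#### 1) Important Lemma

**Lemma 5 (Nedić et al. [10]).** *Consider $R$ nonnegative doubly stochastic $m\times m$ matrices whose diagonal entries and positive entries are all at least $w>0$. Suppose the union of their graphs is strongly connected. Then applying them in sequence multiplies $\sum_i(x_i-\bar x)^2$ by at most $1-w/(2m^2)$.*

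#### 2) Proof of Theorem 5

The hypotheses force $w\le1/2$, so $m^2/w\ge8$. By Lemma 5,

$$N_0\le R\lceil2m^2\ln4/w\rceil\le3m^2R/w .$$

Theorem 3(a), applied with zero losses, gives the upper bound.

For the lower bound, repeat the length-$R$ sequence $W^{(0)},W^{(0)},W^{(1)},W^{(1)},I,\dots,I$. One period of Ole is the matrix of Lemma 4 with $a=(1-\omega\Lambda)^2\in[0,1)$. Here

$$1-a=\frac{\omega^2\Lambda(2-\Lambda)}\kappa\le\frac4\kappa .$$

Take $\theta=2\pi/m$. Equation (9) has a positive root $\rho\in[a,1)$. For $a>0$, this follows by comparing its two sides at $a$ and at $1$. For $a=0$, the root is $\cos^2\theta$. Since $(\rho-a^2)/\rho\ge1-a$, we get

$$1-\rho\le(1-a)\sin^2\theta\le\frac{16\pi^2}{\kappa m^2}.$$

Mixing is nonexpansive, so halving requires $\rho^{\lceil N_\beta/R\rceil}\le1/2$. Therefore $\lceil N_\beta/R\rceil\ge\kappa m^2/(32\pi^2)$. For $m\ge26$ the right side exceeds $2$, which gives $N_\beta\ge\kappa m^2R/640$. ∎

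#### 3) Proof of Corollary 1

We use the standard descent and consensus argument (see [11]). Number the local steps consecutively. Then $X_{n+1}=U_n(X_n-\eta g_n)$, where $U_n=I-\omega M_t$ at the end of round $t$ and $U_n=I$ otherwise. Each $U_n$ preserves the client average.

Let $\widetilde X_n$ be the deviation of $X_n$ from its average. Let $S$ and $V$ be the means over $n<KT$ of $\mathbb E\|\nabla f(\bar x_n)\|^2$ and $\mathbb E\|\widetilde X_n\|^2$. Smoothness and $\eta\le1/L$ give

$$\mathbb Ef(\bar x_{n+1})\le\mathbb Ef(\bar x_n)-\frac\eta2\mathbb E\|\nabla f(\bar x_n)\|^2+\frac{\eta L^2}2\mathbb E\|\widetilde X_n\|^2+\frac{\eta^2L\sigma_l^2}{2m}.$$

Summing over $n$ yields

$$S\le\frac{2(f(x^0)-\inf f)}{\eta KT}+\frac{\eta L\sigma_l^2}m+L^2V. \tag{12}$$

On states with zero average, a product of $k$ consecutive matrices $U_n$ has norm at most $2^{-\lfloor k/J\rfloor}$. These bounds sum to at most $2J$, and their squares sum to at most $4J/3$.

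Unroll $\widetilde X_n$ and separate the exact gradients from the noise. The stacked exact gradient at step $n$ has squared norm at most $2L^2\|\widetilde X_n\|^2+2G^2+2B^2\|\nabla f(\bar x_n)\|^2$. Apply Young's convolution inequality to the gradients and martingale orthogonality to the noise. This gives

$$V\le16\eta^2J^2(L^2V+G^2+B^2S)+\tfrac83\eta^2J\sigma_l^2 .$$

Since $16\eta^2J^2L^2B^2\le1/4$ and $B\ge1$,

$$L^2V\le\tfrac13S+\tfrac{64}3\eta^2J^2L^2G^2+\tfrac{32}9\eta^2JL^2\sigma_l^2 .$$

Substituting this into (12) and solving for $S$ proves the corollary. ∎
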